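# A sharp average-case bound on the tables required by dynamic programming in finite-horizon vector-valued Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mifrani, Saint-Pierre and Savy solve finite-horizon vector-valued Markov decision processes by dynamic programming on return functions. Their method first finds the F-optimal policies, whose return functions are efficient, and then extracts the V-optimal policies, whose returns are efficient from every initial state. This paper determines how far the recursion can be pruned on random problems of the type used in their experiments. The problems have $n$ states, two actions, independent exponential data, a fixed number $m\ge2$ of objectives and a fixed number $N\ge3$ of epochs. With probability tending to one as $n$ grows, the smallest table of second-epoch return functions from which the recursion can be completed exactly has size $\exp(\Theta(n^{2/3}\log^{1/3}n))$. On the same problems, and again with probability tending to one, an exact product-form description of all V-optimal policies can be computed in $\exp(O(\log^3n))$ arithmetic operations.

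**Keywords:** Multi-objective Markov decision processes; dynamic programming; efficient sets; probabilistic analysis of algorithms.

## 1. Introduction

A finite-horizon Markov decision process with scalar rewards is solved by carrying a single function of the state backward in time. When the rewards are vectors, one function no longer suffices, because different policies realize different tradeoffs. A backward method must then carry a table of alternatives, and its usefulness depends on how large that table has to be.

Let $S$ be the set of states. Choosing action $a$ in state $s$ at epoch $t<N$ yields a reward $R_t(s,a)\in\mathbb R^m$ and leads to state $j$ with probability $p_t(j|s,a)$. A terminal reward $R_N(s)$ is received at epoch $N$. For a Markovian deterministic policy $\pi$, let $u_t^\pi(s)$ be the expected total reward from state $s$ and epoch $t$ onward. Vectors are compared componentwise, and functions state by state. The maximal elements of a set $X$ are called efficient, and they form the set $\operatorname{Eff}(X)$. A policy is *V-optimal* if the vector $u_1^\pi(s)$ is efficient for each $s$, and *F-optimal* if the function $u_1^\pi$ is efficient. The two sets of policies satisfy $\Pi_V^*\subseteq\Pi_F^*$.

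White (1982) proposed a recursion on the efficient vectors of individual states, which Mifrani (2023) showed to be invalid for Markovian deterministic policies. Mifrani, Saint-Pierre, and Savy (n.d.) obtained a valid recursion for the sets $U_t$ of efficient return functions, namely $U_N=\{R_N\}$ and

$$U_t=\operatorname{Eff}\Big\{s\mapsto R_t(s,d(s))+\sum_jp_t(j|s,d(s))v(j)\ :\ d\text{ a decision rule},\ v\in U_{t+1}\Big\}.\tag{1}$$

They use it to list $\Pi_F^*$, and then discard the policies that are not V-optimal. Their numerical experiments concern three-state, two-action problems whose rewards and unnormalized transition probabilities are sampled from exponential distributions. They also observe that a member of $U_{t+1}$ need not contribute to $U_t$. One may therefore hope to accelerate (1) by removing such members in advance. We ask how much an ideal removal rule could save on their test problems as the number of states grows.

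To our knowledge, earlier results do not answer this question. Exponentially large efficient sets (Mandow, Pérez-de-la-Cruz, & Pozas, 2022) and NP-completeness (Delgrange, Katoen, Quatmann, & Randour, 2020) have been established using specially constructed instances. The linear programming method of Mifrani and Noll (2025) concerns efficiency among randomized policies for one initial distribution. For binary problems with a fixed number of independently perturbed linear criteria, the expected number of efficient solutions is polynomial (Moitra & O'Donnell, 2012; Brunsch & Röglin, 2015), and polynomial lower bounds are known (Goyal & Rademacher, 2011). F-optimality falls outside that theory, since it involves $m|S|$ criteria built from the same rewards.

For the random two-action model of Section 2, with $n$ states and fixed $m\ge2$ and $N\ge3$, we prove that the following hold with probability tending to one.

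1. Every table of second-epoch return functions from which (1) produces $U_1$ has at least $\exp(cn^{2/3}\log^{1/3}n)$ entries.
2. A table with $\exp(Cn^{2/3}\log^{1/3}n)$ entries suffices.
3. There are $2^{(1-2^{1-m})n+o(n)}$ F-optimal policies, of which an exponentially small fraction are V-optimal.
4. The set $\Pi_V^*$ can be computed exactly, as a union of Cartesian products, in $\exp(C\log^3n)$ arithmetic operations.

Thus the stretched-exponential table is a cost of passing through F-optimality, and the V-optimal policies can be found without it.

Two techniques are borrowed. The proof of the second result uses Maurey's sampling argument (Pisier, 1981), much as it is used in the margin analysis of Schapire, Freund, Bartlett, and Lee (1998). The fourth follows the approach to random integer programs in which one bounds a duality gap and lists all solutions of small reduced cost (Goldberg & Marchetti-Spaccamela, 1984; Dyer & Frieze, 1989; Dey, Dubey, & Molinaro, 2020).

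Section 2 specifies the model. Section 3 proves the first three results, and Section 4 the fourth. Section 5 discusses their scope.

## 2. Model Assumptions and Notation

Fix $m\ge2$ and $N\ge3$. Let $S=\{1,\dots,n\}$, and let the actions be $0$ and $1$ in every state. All reward components, including the terminal ones, and all the auxiliary variables $E_t(s,a,j)$ are independent exponential variables of mean one. The transition probabilities are

$$p_t(j|s,a)=E_t(s,a,j)\Big/\sum_lE_t(s,a,l).$$

"With high probability" means with probability tending to one as $n\to\infty$, and $n$ is always assumed large. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $N$ and may change between occurrences. For $x\in\mathbb R^m$ let $|x|=\max_i|x_i|$. The vector of ones is $\mathbf 1$, and the unit vectors are $\mathbf e_i$. Set

$$\theta=(\log n/n)^{1/3},\qquad\text{so that}\qquad\theta n=\theta^{-2}\log n=n^{2/3}\log^{1/3}n.$$

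A *site* is an element of $K=\{2,\dots,N-1\}\times S$. A *continuation* $\sigma\in\{0,1\}^K$ assigns an action to each site, and a policy is a pair $(d,\sigma)$ in which $d$ is the first decision rule. For $I\subseteq K$, the continuation $\sigma\oplus I$ is obtained by reversing the actions of $\sigma$ on $I$.

A *row* is a state-action pair $\rho=(s,a)$ of the first epoch. Put

$$Y_\rho(\sigma)=n\sum_jp_1(j|\rho)u_2^\sigma(j),\qquad Q^\sigma(\rho)=R_1(\rho)+Y_\rho(\sigma)/n,$$

so that $u_1^{(d,\sigma)}(s)=Q^\sigma(s,d(s))$. For a site $k=(t,j)$, let $\mu^\sigma_{\rho k}$ be $n$ times the probability of occupying $j$ at epoch $t$, starting from $\rho$ and following $\sigma$. We shall approximate it by

$$\phi_{\rho k}=np_1(j|\rho)\ \text{ if }t=2,\qquad\phi_{\rho k}=1\ \text{ if }t>2.$$

For $k=(t,j)$ with $1\le t<N$, put

$$\Delta_k=R_t(j,1)-R_t(j,0),\qquad\xi_k^\sigma=\sum_l\big(p_t(l|j,1)-p_t(l|j,0)\big)u_{t+1}^\sigma(l).$$

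The vectors $\Delta_k$ are independent, with density $2^{-m}e^{-\|z\|_1}$. Subtracting the evaluation equations of two continuations and iterating over the epochs gives the standard identity

$$Y_\rho(\sigma\oplus I)-Y_\rho(\sigma)=\sum_{k\in I}\mu_{\rho k}^{\sigma\oplus I}(1-2\sigma_k)(\Delta_k+\xi_k^\sigma).\tag{2}$$

A *weight* is a probability vector $\lambda\in\mathbb R^m$. Let $\sigma^\lambda$ be the continuation found by backward induction for the scalar rewards $\lambda\cdot R_t$, with ties resolved in favor of action $0$. It maximizes $\lambda\cdot u_2^\sigma(j)$ for every $j$. Define

$$\Gamma_k^\lambda=(1-2\sigma_k^\lambda)(\Delta_k+\xi_k^{\sigma^\lambda}),\qquad g_k^\lambda=-\lambda\cdot\Gamma_k^\lambda=\big|\lambda\cdot(\Delta_k+\xi_k^{\sigma^\lambda})\big|.$$

We call $g_k^\lambda$ the *gap* of site $k$. By (2),

$$\lambda\cdot\big(Y_\rho(\sigma^\lambda)-Y_\rho(\sigma^\lambda\oplus I)\big)=\sum_{k\in I}\mu_{\rho k}^{\sigma^\lambda\oplus I}g_k^\lambda.\tag{3}$$

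The site $(2,j)$ will be abbreviated to $j$. Reversing $\sigma^\lambda$ at such a site adds $\Gamma_j^\lambda$ to $u_2(j)$ and leaves the other values of $u_2$ unchanged.

## 3. Theoretical Results

We begin with the quantity to be estimated.

**Definition 1.** *A set $W$ of continuations is sufficient if every member of $U_1$ is the return function of a policy $(d,\sigma)$ with $\sigma\in W$. The set of all continuations of F-optimal policies is denoted by $\Sigma_F$.*

Equation (1) still yields $U_1$ when $U_2$ is replaced by $\{u_2^\sigma:\sigma\in W\}$ if and only if $W$ is sufficient. The set $\Sigma_F$ is sufficient. The next example indicates why sufficient sets are large.

**Example 1.** *Suppose that reversing two second-epoch actions changes the returns of the states concerned by $(1,-0.9)$ and $(-0.9,1)$. A row that reaches the two states equally often gains in both objectives. For a row whose coefficients $\phi$ are $1.2$ and $0.8$, the change in $Y$ is $(0.48,-0.28)$. One initial state using such a row prevents the exchange from improving the return function.*

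Informally, there are about $\tau n$ sites with gap below $\tau$. Exchanges among them gain at most about $\tau^2n$, while their effect on the worst row fluctuates by about $\sqrt{\tau n\log n}$. These quantities balance at $\tau=\theta$. The proofs require some preliminary estimates.

**Lemma 1.** *There is a constant $L$ such that, with high probability, the following hold for all rows, sites and continuations.*

*(a) Each sum $\sum_lE_t(s,a,l)$ lies in $[0.99n,1.01n]$. Moreover, $|\Delta_k|\le3\log n$, $\ n^{-3}\le\phi_{\rho k}\le4\log n$, and $\sum_k\phi_{\rho k}^4\le Cn$.*

*(b) $0\le Y_\rho(\sigma)\le Ln\mathbf 1$, and $\sum_j|\xi^\sigma_{(t,j)}|^2\le L^2$ for $1\le t<N$.*

*(c) $c\phi_{\rho k}\le\mu^\sigma_{\rho k}\le C\phi_{\rho k}$, and $\sum_k(\mu_{\rho k}^\sigma-\phi_{\rho k})^2\le C$.*

*Proof.* An average of $n$ independent copies of a variable with finite eighth moment deviates from its mean by a given constant with probability $O(n^{-4})$. This fact, the form of the exponential distribution and a union bound give (a). They also give $\sum_j|R_t(j,a)|^2\le Cn$, and likewise for $R_N$. The minimum and maximum of two independent unit exponentials have means $1/2$ and $3/2$, so in the same way

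$$\tfrac13\le\sum_l\phi_{\rho,(t,l)}\min_ap_t(j|l,a)\le\sum_l\phi_{\rho,(t,l)}\max_ap_t(j|l,a)\le2$$

for all $\rho$, $j$ and $2\le t\le N-2$. The first half of (c) follows by induction on $t$.

Let $M_t$ be the $2n\times n$ matrix with entries $p_t(j|s,a)-1/n$. It is obtained from the matrix $(E_t(s,a,j)-1)$ by centering each row, which is an orthogonal projection, and dividing each row by its normalizing sum. A $2n\times n$ matrix of independent copies of a centered variable with unit variance and finite fourth moment has operator norm $(1+\sqrt2+o(1))\sqrt n$ with high probability (Yin, Bai, & Krishnaiah, 1988). Hence $\|M_t\|\le C/\sqrt n$.

Every decision rule therefore has a transition matrix of norm at most $2$, and so $\sum_j|u_t^\sigma(j)|^2\le Cn$. The bound on $Y_\rho$ follows from the Cauchy–Schwarz inequality. The bound on $\xi$ follows because $\xi^\sigma_{(t,j)}$ is the difference of rows $(j,1)$ and $(j,0)$ of $M_tu_{t+1}^\sigma$. Finally, the vector $(\mu^\sigma_{\rho,(t+1,j)}-1)_j$ is the product of $(\mu^\sigma_{\rho,(t,l)})_l$, which has Euclidean norm at most $C\sqrt n$, and a submatrix of $M_t$. This completes (c). □

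We shall also use the following consequence of Chernoff's inequality. Let $f:[0,\infty)\to[0,1]$ be nonincreasing, let $E$ be a unit exponential, and suppose that $n\mathbb Ef(E/2)\le M$ with $M\ge\log^2n$. Since $\phi_{\rho j}\ge E_1(\rho,j)/2$ under Lemma 1(a), with high probability

$$\sum_{j\in S}f(\phi_{\rho j})\le3M\quad\text{for every row }\rho.\tag{4}$$

**Lemma 2.** *Fix a weight $\lambda$.*

*(a) Given the transition probabilities and the rewards after epoch $t$, the gaps of epoch $t$ are independent and have densities at most $m$. If the positive numbers $a_k$ depend only on $p_1$, then*

$$\mathbb E\Big[\sum_{I\subseteq K}\exp\Big(-\sum_{k\in I}a_kg_k^\lambda\Big)\,\Big|\,p_1\Big]\le\exp\Big(\sum_k\min(1,m/a_k)\Big).$$

*(b) Given all data except the rewards of epoch 2, the vectors $\Gamma_j^\lambda$ are independent. If $|\xi_j^{\sigma^\lambda}|\le L$, then $\Gamma_j^\lambda$ has density at least $c$ on $\{z:\lambda\cdot z<0,\ |z|\le3m\}$.*

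*Proof.* In both parts, the conditioning fixes the relevant vectors $\xi$. Some $\lambda_i$ is at least $1/m$, so $\lambda\cdot\Delta_k$ has density at most $m/2$. This proves the first assertion of (a). The sum over $I$ equals $\prod_k(1+e^{-a_kg_k^\lambda})$, and the inequality follows by integrating out the rewards of epochs $2,3,\dots$ in that order. For (b), note that $\Gamma_j^\lambda=\Delta_j+\xi_j^{\sigma^\lambda}$ whenever the latter vector has negative inner product with $\lambda$. □

The next lemma bounds from below the probability that a row obstructs an exchange, as in Example 1.

**Lemma 3.** *Let $E_1,\dots,E_n$ be independent unit exponentials. Let $w\in\mathbb R^n$, $H\subseteq S$ and $0\le\eta\le1/2$ satisfy $\sum_jw_j+\eta\sum_{j\in H}w_j<0$. Then*

$$\mathbb P\Big(\sum_jE_jw_j<0\Big)\ge36^{-2}e^{-2\eta^2|H|}.$$

*Proof.* A nonzero linear combination $X$ of independent centered unit exponentials satisfies $\mathbb EX^4\le9(\mathbb EX^2)^2$. Hölder's inequality then gives $(\mathbb E|X|)^2\ge\mathbb EX^2/9$, whence

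$$\mathbb P(X\le0)\ge\frac{(\mathbb E|X|/2)^2}{\mathbb EX^2}\ge\frac1{36}.$$

Let $\mathbb P'$ be the law obtained by multiplying $E_j$ by $1+\eta$ for $j\in H$. Under $\mathbb P'$ the sum $\sum_jE_jw_j$ has negative mean, so it is negative with probability at least $1/36$. Direct integration gives $\mathbb E(d\mathbb P'/d\mathbb P)^2=(1-\eta^2)^{-|H|}\le e^{2\eta^2|H|}$. The Cauchy–Schwarz inequality completes the proof. □

We can now establish the lower bound.

**Theorem 1.** *In the model of Section 2, with high probability every sufficient set of continuations has at least $\exp(cn^{2/3}\log^{1/3}n)$ distinct second-epoch return functions.*

*Proof.* We construct a family of policies and show that no continuation can serve to dominate more than a small fraction of them.

(1) Call a state *rigid* if every component of $R_1(s,0)-R_1(s,1)$ exceeds $L$. With high probability the set $S_0$ of rigid states has at least $cn$ elements, and

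$$|S_0|/2\le\sum_{s\in S_0}\phi_{(s,0),k}\le2|S_0|\quad\text{for every site }k.\tag{5}$$

By Lemma 1(b), at a rigid state $Q^{\sigma'}(s,1)$ is below $Q^\sigma(s,0)$ in every component, whatever $\sigma$ and $\sigma'$ may be.

Take $\lambda=\mathbf 1/m$ and $\tau=\kappa\theta$, where $\kappa\in(0,1)$ is a constant to be chosen. The set $\{z:-\tau\le\lambda\cdot z<0,\ z_1\ge m,\ |z|\le3m\}$ has volume at least $c\tau$. By Lemma 2(b), with high probability we can choose, without reference to the first-epoch data, a set $J$ of $h=\lceil c_0\tau n\rceil$ second-epoch sites such that

$$g_j^\lambda\le\tau\quad\text{and}\quad(\Gamma_j^\lambda)_1\ge m\qquad(j\in J).$$

Here $c_0>0$ does not depend on $\kappa$. For $I\subseteq J$ write $v_I=u_2^{\sigma^\lambda\oplus I}$. Say that $\sigma$ *covers* $I$ if

$$Y_{(s,0)}(\sigma)\ge Y_{(s,0)}(\sigma^\lambda\oplus I)\quad\text{for all }s\in S_0.$$

Consider the policy that chooses action $0$ everywhere at epoch 1 and then follows $\sigma^\lambda\oplus I$. Its return function lies below some member of $U_1$. Any policy attaining that member must choose action $0$ at the rigid states. Consequently, a sufficient set contains a cover of every $I\subseteq J$.

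(2) We next restrict the possible covers. Suppose $\sigma^\lambda\oplus I'$ covers $I$. Summing (3) over the rows $(s,0)$ with $s\in S_0$, and using (5) and Lemma 1(c), gives

$$\sum_{k\in I'}g_k^\lambda\le C\tau h\le C\theta^2n.$$

Let $\mathcal C$ be the set of continuations $\sigma^\lambda\oplus I'$ satisfying the last bound. It does not depend on the first-epoch data. Lemma 2(a) with $a_k=1/\theta$, together with Markov's inequality, shows that $|\mathcal C|\le e^{C\theta n}$ with high probability.

(3) Say that $\sigma$ is *far* from $I$ if, for some objective $i$, at least $h/(8m)$ states $j\in J$ satisfy $u_2^\sigma(j)_i\le v_I(j)_i-1$. We claim that, with high probability, no continuation covers a set from which it is far.

Condition on all data except the variables $E_1(s,a,j)$. Fix $\sigma\in\mathcal C$ far from $I$, and put $w=u_2^\sigma-v_I$. The optimality of $\sigma^\lambda$ gives

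$$\sum_{i=1}^m\sum_{j\in S}w(j)_i\le m\tau h.$$

If one of the inner sums is negative, apply Lemma 3 to that objective with $H=\emptyset$. Otherwise each inner sum is at most $m\tau h$. In that case apply Lemma 3 with $\eta=9m^2\tau$ to the objective and the set $H\subseteq J$ that make $\sigma$ far from $I$. Its hypothesis holds because $m\tau h-\eta h/(8m)<0$.

Since $\tau^2h=(c_0\kappa^3+o(1))\log n$, we can fix $\kappa$ so small that in both cases

$$\mathbb P\Big(\sum_jE_1(s,0,j)w(j)\not\ge0\Big)\ge n^{-1/10}\qquad(s\in S_0).$$

These events are independent, so $\sigma$ covers $I$ with probability at most $\exp(-cn^{9/10})$. There are at most $2^h|\mathcal C|\le e^{C\theta n}$ pairs $(\sigma,I)$. A union bound proves the claim.

(4) Suppose finally that $\sigma$ covers both $I$ and $I'$, so that it is far from neither. Apart from fewer than $h/4$ exceptional states $j\in J$, the vector $u_2^\sigma(j)$ exceeds both $v_I(j)-\mathbf 1$ and $v_{I'}(j)-\mathbf 1$ in every component.

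If a nonexceptional $j$ belonged to $I\triangle I'$, then $u_2^\sigma(j)$ would exceed $v_\emptyset(j)+m\mathbf e_1-\mathbf 1$ in every component. This would give $\lambda\cdot u_2^\sigma(j)>\lambda\cdot v_\emptyset(j)$, contrary to the optimality of $\sigma^\lambda$. Hence $|I\triangle I'|<h/4$.

One continuation therefore covers at most $\sum_{l<h/4}\binom hl\le2^he^{-h/8}$ subsets of $J$. Covering depends only on $u_2^\sigma$, so a sufficient set has at least $e^{h/8}$ distinct second-epoch return functions. □

We turn to the matching upper bound. The plan is to attach to each $\sigma\in\Sigma_F$ a distribution of multipliers that predicts most of its actions, and then to replace that distribution by a small sample.

A *test* is a pair $(\rho,i)$ consisting of a row and an objective. For each site $k$, regard

$$\phi_k=\phi_{\rho k},\qquad x_k=\phi_{\rho k}(\Delta_k)_i,\qquad b_k=\phi_{\rho k}(1+|\Delta_k|)$$

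as functions of the test. Given a probability distribution $\Lambda$ on tests, write $\langle\cdot\rangle$ for the mean under $\Lambda$. Let $\omega$ be the probability that two independent tests drawn from $\Lambda$ have different rows. Define

$$q_k=\langle\phi_k^2\rangle^{1/2}+\langle\phi_k^2\rangle+\omega+\frac1{\log n},\qquad\beta_k=q_k(1+|\Delta_k|)^2,\qquad X_k(\Lambda)=\frac{\langle x_k\rangle}{\theta\beta_k}.$$

A large positive $X_k(\Lambda)$ favors action $1$ at site $k$, and a large negative value favors action $0$. The normalization ensures that

$$\beta_k\ge\max\Big(\langle b_k^2\rangle,\ \langle b_k^2\rangle^{1/2},\ \omega+\frac1{\log n}\Big).\tag{6}$$

**Lemma 4.** *Suppose the conclusions of Lemma 1 hold. Let $\sigma\in\Sigma_F$ and $\varepsilon_k=1-2\sigma_k$. There is a distribution $\Lambda$ such that*

$$\sum_k\big(\varepsilon_kX_k(\Lambda)-5\big)_+\le C\theta n.$$

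*Proof.* By (2), Lemma 1(b,c) and the Cauchy–Schwarz inequality, every $I\subseteq K$ and every test satisfy

$$\Big|Y_\rho(\sigma\oplus I)_i-Y_\rho(\sigma)_i-\sum_{k\in I}\varepsilon_kx_k\Big|\le C\Big(\sum_{k\in I}b_k^2\Big)^{1/2}\le\theta\sum_{k\in I}b_k^2+\frac C\theta.$$

Since $\sigma\in\Sigma_F$, the continuation $\sigma\oplus I$ cannot be strictly better than $\sigma$ in every test. Therefore

$$\sum_{\text{tests}}\exp\Big(\sum_{k\in I}(-\theta\varepsilon_kx_k+\theta^2b_k^2)\Big)\ge e^{-C}.$$

Let $z\in[0,1]^K$, and take expectations when each $k$ is placed in $I$ independently with probability $z_k$. We have $|x_k|\le b_k$ and $\theta b_k=o(1)$. Using $e^y-1\le y+y^2$ for $|y|\le1$, we obtain

$$\sum_{\text{tests}}\exp\Big(-\theta\sum_kz_k(\varepsilon_kx_k-5\theta b_k^2)\Big)\ge e^{-C}.$$

The logarithm of the left side is the maximum over $\Lambda$ of

$$\operatorname{Ent}(\Lambda)-\theta\sum_kz_k\big(\varepsilon_k\langle x_k\rangle-5\theta\langle b_k^2\rangle\big),$$

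where $\operatorname{Ent}$ denotes Shannon entropy. This expression is continuous, concave in $\Lambda$ and affine in $z$. By the minimax theorem, a single $\Lambda$ makes it at least $-C$ for all $z$. For that $\Lambda$,

$$\sum_k\big(\varepsilon_k\langle x_k\rangle-5\theta\langle b_k^2\rangle\big)_+\le\frac{\operatorname{Ent}(\Lambda)+C}\theta.$$

The most probable row has probability at least $1-\omega$, so $\operatorname{Ent}(\Lambda)\le\log(2m)+\omega\log(2n)$. The right side is thus at most $C\theta^{-1}(\omega+1/\log n)\log n$. Dividing the $k$-th term by $\theta\beta_k$ and using (6) gives the bound $C\theta^{-2}\log n=C\theta n$. □

Let $r=\lceil\theta^{-2}\rceil$, and let $\mathcal N$ be the set of empirical distributions of sequences of $r$ tests. Then $|\mathcal N|\le(2mn)^r\le e^{C\theta n}$. Each member of $\mathcal N$ leaves few sites undecided, in the following sense.

**Lemma 5.** *With high probability, $\sum_ke^{-|X_k(\Lambda)|/4}\le C\theta n$ for every $\Lambda\in\mathcal N$.*

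*Proof.* We first show that, with high probability, every distribution $\Lambda$ satisfies

$$\sum_k\min\big(1,\theta q_k/\langle\phi_k\rangle\big)\le C\theta n.\tag{7}$$

Sites after epoch 2 contribute at most $4\theta$ each. For a second-epoch site put $y=\langle\phi_k\rangle$ and $F=\langle\phi_k^4\rangle$. Hölder's inequality gives $\langle\phi_k^2\rangle\le y^{2/3}F^{1/3}$. By the weighted arithmetic-geometric mean inequality,

$$\frac{\langle\phi_k^2\rangle^{1/2}+\langle\phi_k^2\rangle}y\le F^{1/6}y^{-2/3}+F^{1/3}y^{-1/3}\le2F+2y^{-4/5}+1.$$

Also $y\ge\omega\tilde y$, where $\tilde y$ is the mean of $(\phi_{\rho k}+\phi_{\rho'k})/2$ for two independent rows drawn from $\Lambda$, conditioned on being different. With $f_a(x)=a/(x+a)$ we have $\min(1,a/x)\le2f_a(x)$. The $k$-th term of (7) is therefore at most

$$\theta(2F+1)+4f_{\theta^{5/4}}(y)^{4/5}+2f_{\theta/\log n}(y)+2f_\theta(\tilde y),$$

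where the last term is omitted if $\omega=0$.

The first term sums to at most $C\theta n$ by Lemma 1(a). The other three functions are convex, so by Jensen's inequality it suffices to bound their sums for a single row or a single pair of distinct rows. For independent unit exponentials $E$ and $E'$,

$$\mathbb Ef_{\theta^{5/4}}(E/2)^{4/5}\le\theta\,\mathbb E(E/2)^{-4/5}\le C\theta,\qquad\mathbb Ef_{\theta/\log n}(E/2)\le C\theta,\qquad\mathbb Ef_\theta\Big(\frac{E+E'}4\Big)\le4\theta.$$

The middle estimate uses $\mathbb Ef_a(E/2)\le Ca\log(1/a)$ for small $a$. Now (4), and the same Chernoff bound for the $O(n^2)$ pairs of rows, give (7).

Condition on a $p_1$ satisfying (7), and fix $\Lambda\in\mathcal N$. The variables $X_k(\Lambda)$ are then independent, and $\langle x_k\rangle=\langle\phi_k\rangle\,\nu_k\cdot\Delta_k$ for fixed weights $\nu_k$. For any weight $\nu$ and any $x>0$,

$$\mathbb P\big(|\nu\cdot\Delta_k|\le x(1+|\Delta_k|)^2\big)\le\sum_{l\ge1}e^{1-l}(2l)^{m-1}\,2mx(1+l)^2\le Cx,$$

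as one sees by separating the cases $l-1\le|\Delta_k|<l$. It follows that

$$\mathbb Ee^{-|X_k(\Lambda)|/4}\le C\min\big(1,\theta q_k/\langle\phi_k\rangle\big).$$

The sum $Z$ in the statement has independent terms in $[0,1]$, so $\mathbb Ee^Z\le e^{2\mathbb EZ}\le e^{C\theta n}$. Markov's inequality and a union bound over $\mathcal N$ complete the proof. □

**Theorem 2.** *In the model of Section 2, with high probability $|\Sigma_F|\le\exp(Cn^{2/3}\log^{1/3}n)$.*

*Proof.* Fix data satisfying Lemmas 1 and 5. Let $\sigma\in\Sigma_F$, take $\Lambda$ from Lemma 4, and let $\Lambda'\in\mathcal N$ be the empirical distribution of $r$ independent tests drawn from $\Lambda$. Primes refer to $\Lambda'$. All probabilities in this proof refer to the sampling.

Since $r\ge n^{3/5}$ and $\phi_k\le4\log n$, the bounded differences inequality shows that, with probability tending to one, $\omega'$ and all the $\langle\phi_k^2\rangle'$ are within $n^{-1/4}$ of their values under $\Lambda$. Call this event $\mathcal E$. On it we have $|q_k'-q_k|\le3n^{-1/8}$, whereas $q_k\ge1/\log n$. Consequently, on $\mathcal E$,

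$$X_k'=\gamma_k(X_k+\zeta_k),\qquad\tfrac12\le\gamma_k\le2,\qquad\text{where }\zeta_k=\frac{\langle x_k\rangle'-\langle x_k\rangle}{\theta\beta_k}.$$

The variable $\zeta_k$ is a sum of $r$ independent centered terms, each at most $8\theta\log^2n=o(1)$ in absolute value. By (6), its variance is at most $1$. Hence $\mathbb P(|\zeta_k|\le2)\ge3/4$ and $\mathbb Ee^{2|\zeta_k|}\le C$.

The first of these facts gives $\mathbb Ee^{-|X_k'|/4}\ge\frac12e^{-1-|X_k|/2}$. Lemma 5 applies to every value of $\Lambda'$, so

$$\sum_ke^{-|X_k|/2}\le C\theta n.\tag{8}$$

Next we claim that

$$\mathbb E\big[1_{\mathcal E}\log(1+e^{\varepsilon_kX_k'})\big]\le Ce^{-|X_k|/2}+C(\varepsilon_kX_k-5)_+.\tag{9}$$

If $\varepsilon_kX_k\le0$, the logarithm is at most $e^{-|X_k|/2+2|\zeta_k|}$ on $\mathcal E$, and (9) follows. If $\varepsilon_kX_k>0$, the left side is at most $3+2|X_k|$. This is bounded by the first term on the right when $|X_k|\le6$, and by the second otherwise.

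Sum (9) over $k$, and apply (8) and Lemma 4. We find that some $\Lambda'\in\mathcal N$ satisfies

$$\prod_k\frac1{1+\exp\big((1-2\sigma_k)X_k(\Lambda')\big)}\ge e^{-C\theta n}.$$

For fixed $\Lambda'$, the left side sums to one over all $\sigma\in\{0,1\}^K$. Each member of $\mathcal N$ can therefore serve at most $e^{C\theta n}$ continuations, and $|\Sigma_F|\le|\mathcal N|e^{C\theta n}$. □

Since there are only $e^{o(n)}$ relevant continuations, the exponential growth rate of $\Pi_F^*$ is determined by the first decision rule.

**Corollary 1.** *Let $\alpha=1-2^{1-m}$. In the model of Section 2, with high probability both $|U_1|$ and $|\Pi_F^*|$ equal $2^{\alpha n+O(\theta n)}$, and $|\Pi_V^*|\le e^{-cn}|\Pi_F^*|$.*

*Proof.* Call $s$ *mixed* if $\Delta_{(1,s)}$ has components of both signs. With high probability there are $\alpha n+O(n^{2/3})$ mixed states. By Lemma 1(b), with high probability, for every $\sigma$ all but $O(n^{2/3})$ states satisfy

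$$|\xi^\sigma_{(1,s)}|\le n^{-1/3}<\min_i|(\Delta_{(1,s)})_i|.\tag{10}$$

At such a state, $Q^\sigma(s,0)$ and $Q^\sigma(s,1)$ are incomparable if $s$ is mixed, and strictly ordered otherwise. Hence $|U_1|\le|\Pi_F^*|\le|\Sigma_F|\,2^{\alpha n+O(n^{2/3})}$.

For the reverse inequality take $\lambda=\mathbf 1/m$, whose gaps are almost surely positive. Let $d$ select at each state an efficient member of $\{Q^{\sigma^\lambda}(s,0),Q^{\sigma^\lambda}(s,1)\}$. A policy at least as good as $(d,\sigma^\lambda)$ must choose action $0$ at a rigid state. By (3), its continuation must then be $\sigma^\lambda$, and so it has the same return function. This gives $2^{\alpha n-O(n^{2/3})}$ distinct members of $U_1$.

It remains to count the V-optimal policies. With high probability, at least $cn$ second-epoch sites have $(\Delta_j)_1>L+1$ and $(\Delta_j)_2<-L-1$. At these sites $\sigma^{\mathbf e_1}$ and $\sigma^{\mathbf e_2}$ disagree, and both gaps are at least $1$. Any $\sigma$ therefore disagrees with $\sigma^{\mathbf e_i}$ on half of them, for some $i\in\{1,2\}$. Apply (4) to the indicator of a short interval $[0,c']$. It shows that, in every row, the coefficients $\phi_{\rho j}$ of these disagreements sum to at least $c_1n$, for a constant $c_1>0$. By (3),

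$$Q^{\sigma^{\mathbf e_i}}(\rho)_i\ge Q^\sigma(\rho)_i+c_1\quad\text{for every }\rho.$$

With high probability, at least $cn$ states satisfy (10), have $0<(\Delta_{(1,s)})_i<c_1/2$, and have all other components of $\Delta_{(1,s)}$ below $-L$. These states are mixed, but at each of them $Q^{\sigma^{\mathbf e_i}}(s,0)$ exceeds $Q^\sigma(s,1)$ in every component. At most $2^{(\alpha-c)n}$ V-optimal policies therefore have continuation $\sigma$. Theorem 2 completes the proof. □

## 4. Application to the Calculation of V-Optimal Policies

We now show that the table of Theorem 1 is unnecessary when only V-optimal policies are wanted. Let $G$ be the set of weights whose components are multiples of $n^{-7}$. Then $|G|\le n^{7m}$, and every weight is within $n^{-7}$ of a member of $G$.

**Lemma 6.** *With high probability, the following holds for all $\rho$ and $\sigma$. If $Y_\rho(\sigma)$ is efficient among the vectors $Y_\rho(\sigma')$, then $\sigma=\sigma^\lambda\oplus I$ for some $\lambda\in G$ and $I\subseteq K$ with*

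$$\sum_{k\in I}\phi_{\rho k}g_k^\lambda\le\frac{\log^5n}n.\tag{11}$$

*Proof.* Put $Tz=(z_1-z_m,\dots,z_{m-1}-z_m)$. For every weight $\lambda$, the map $z\mapsto(Tz,\lambda\cdot z)$ preserves volume, and $|z|\le2|Tz|+|\lambda\cdot z|$. We first record two properties that hold with high probability.

*Few ties.* For every $\lambda\in G$, fewer than $8m$ sites have gap at most $n^{-2}$. Indeed, by successive conditioning in Lemma 2(a), the probability of failure is at most $|G|(Nn\cdot mn^{-2})^{8m}=o(1)$.

*Cheap corrections at every scale.* A scale is a power of two $x\in[\log^3n/n,1]$. For every row $\rho$, every $\lambda\in G$, every scale $x$ and every signed unit vector $v=\pm\mathbf e_i\in\mathbb R^{m-1}$, at least $c\log^{5/2}n$ second-epoch sites satisfy

$$x/2<\phi_{\rho j}\le x,\qquad\|T\Gamma_j^\lambda-v\|_1\le\tfrac14,\qquad g_j^\lambda\le\frac{\log^{5/2}n}{nx}.\tag{12}$$

To see this, note that Chernoff's inequality supplies $cnx$ sites meeting the first condition, for all rows and scales. By Lemma 2(b), each of them meets the other two independently with probability at least $c\log^{5/2}n/(nx)$. A second Chernoff bound, and a union bound over the polynomially many quadruples $(\rho,\lambda,x,v)$, give the assertion.

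Now let $Y_\rho(\sigma)$ be efficient, and omit the subscript $\rho$ from $Y$. Let $\delta\ge0$ be the largest number such that $y\ge Y(\sigma)+\delta\mathbf 1$ for some $y$ in the convex hull of the vectors $Y(\sigma')$. By the minimax theorem there is a weight $\lambda_0$ such that $y$ maximizes $\lambda_0\cdot y$ over that hull and $\lambda_0\cdot(y-Y(\sigma))=\delta$. Choose $\lambda\in G$ within $n^{-7}$ of $\lambda_0$.

Write $y$ as a convex combination of vectors $Y(\sigma')$ that are optimal for $\lambda_0$. By Lemma 1(b), each satisfies

$$0\le\lambda\cdot\big(Y(\sigma^\lambda)-Y(\sigma')\big)\le Cn^{-6}.$$

By (3) and Lemma 1, such a $\sigma'$ differs from $\sigma^\lambda$ only at sites with gap at most $n^{-2}$, hence at fewer than $8m$ sites. By (2), $|y-Y(\sigma^\lambda)|\le C\log^2n$.

We approach $y$ from $\sigma^\lambda$ by reversing second-epoch actions. Let $w$ be the image under $T$ of the current value of $Y-y$. Go through the scales in decreasing order. At scale $x$, as long as some $|w_i|\ge x$, reverse an unused site satisfying (12) with $v=-\operatorname{sign}(w_i)\mathbf e_i$.

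Each reversal decreases $\|w\|_1$ by at least $3\phi_{\rho j}/4\ge3x/8$. Thus at most $C\log^2n$ reversals occur at scale $1$. Each later scale begins with $|w|<2x$ and needs at most $6m$ reversals. The supply of sites is never exhausted, and at the end $|w|<2\log^3n/n$.

There are at most $C\log^2n$ reversals in all, and each lowers $\lambda\cdot Y$ by at most $\log^{5/2}n/n$. The resulting continuation $\sigma''$ therefore satisfies $|Y(\sigma'')-y|\le C\log^{9/2}n/n$. Since $Y(\sigma)$ is efficient, this forces $\delta\le C\log^{9/2}n/n$. Finally,

$$\lambda\cdot\big(Y(\sigma^\lambda)-Y(\sigma)\big)\le\delta+Cn^{-6},$$

and (11) follows from (3) and Lemma 1(c). □

The lemma leads to the following procedure.

**Algorithm 1.** *Calculation of $\Pi_V^*$ in product form.*

1. For each $\lambda\in G$, compute $\sigma^\lambda$ and its gaps by scalar backward induction.
2. List the set $W$ of continuations $\sigma^\lambda\oplus I$ that satisfy (11) for some $\lambda\in G$ and some row $\rho$.
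3. For each state $s$, compute $\mathcal F_s=\operatorname{Eff}\{Q^\sigma(s,a):\sigma\in W,\ a=0,1\}$. For each $\sigma\in W$, put $A_s(\sigma)=\{a:Q^\sigma(s,a)\in\mathcal F_s\}$.
4. Return the sets $A_s(\sigma)$, which describe the set of policies $\bigcup_{\sigma\in W}\big(\prod_sA_s(\sigma)\big)\times\{\sigma\}$.

**Theorem 3.** *In the model of Section 2, with high probability Algorithm 1 describes exactly $\Pi_V^*$ and uses at most $\exp(C\log^3n)$ arithmetic operations and comparisons. In particular, the V-optimal policies then have at most $\exp(C\log^3n)$ distinct continuations.*

*Proof.* If $Q^\sigma(s,a)$ is an efficient return from $s$, then $Y_{(s,a)}(\sigma)$ is efficient, and $\sigma\in W$ by Lemma 6. Every return is dominated by or equal to an efficient one, so $\mathcal F_s$ is the true efficient set of state $s$. The algorithm therefore describes $\Pi_V^*$.

To bound $|W|$, fix $\rho$ and $\lambda$, and put $a_k=n\phi_{\rho k}/\log^2n$. By (4), with high probability $\sum_k\min(1,m/a_k)\le C\log^3n$ for all rows. Given such a $p_1$, Lemma 2(a) bounds the expected number of sets satisfying (11) by $e^{\log^3n}e^{C\log^3n}$. Summing over the $2n|G|$ pairs $(\rho,\lambda)$ and applying Markov's inequality shows that $\exp(C\log^3n)$ sets are listed, with high probability.

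The terms of (11) are nonnegative, so depth-first search lists its solutions with polynomially many operations per solution. Step 3 requires only policy evaluations and pairwise comparisons. □

## 5. Conclusions and Discussion

On random two-action problems with a fixed horizon $N\ge3$ and a fixed number $m\ge2$ of objectives, we have determined, up to a constant factor in the exponent, the size of the smallest second-epoch table that supports the recursion (1). It is $\exp(\Theta(n^{2/3}\log^{1/3}n))$. The order of the exponent does not depend on $m$ or $N$. The lower bound applies to every pruning rule, including one that knows all the data and has unlimited computing time. It is also unaffected by storing first decision rules in product form, the device that allows Algorithm 1 to describe $\Pi_V^*$ in quasi-polynomial time.

The difference between the two criteria comes from the exchanges of Example 1. An exchange disproves V-optimality if it succeeds from one initial state. It disproves F-optimality only if it harms none of the $n$ initial states, and the variation among their transition probabilities protects many nearly optimal continuations.

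The results have three limitations. First, they are asymptotic in $n$ and concern independent exponential data. They give no numerical prediction for three-state problems or for structured models such as inventory control. Second, Theorem 1 concerns exact methods that list second-epoch return functions individually. It does not exclude approximations or other implicit descriptions of $U_1$. Third, we have not shown that the bound of Theorem 3 is optimal, and a polynomial bound may be attainable.

## References

Brunsch, T., & Röglin, H. (2015). Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, *62*(1).

Delgrange, F., Katoen, J.-P., Quatmann, T., & Randour, M. (2020). Simple strategies in multi-objective MDPs. In *Proceedings of TACAS*. arXiv:1910.11024.

Dey, S. S., Dubey, Y., & Molinaro, M. (2020). Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

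Dyer, M. E., & Frieze, A. M. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, *14*(1), 162–176.

Goldberg, A. V., & Marchetti-Spaccamela, A. (1984). On finding the exact solution of a zero-one knapsack problem. In *Proceedings of STOC* (pp. 359–368).

Goyal, N., & Rademacher, L. (2011). Lower bounds for the average and smoothed number of Pareto optima. arXiv:1107.3876.

Mandow, L., Pérez-de-la-Cruz, J.-L., & Pozas, N. (2022). Multi-objective dynamic programming with limited precision. *Journal of Global Optimization*, *82*(3), 595–614.

Mifrani, A. (2023). A counterexample and a corrective to the vector extension of the Bellman equations of a Markov decision process. arXiv:2306.16937.

Mifrani, A., & Noll, D. (2025). Linear programming for finite-horizon vector-valued Markov decision processes. arXiv:2502.13697.

Mifrani, A., Saint-Pierre, P., & Savy, N. (n.d.). *Solution methods for a class of finite-horizon vector-valued Markov decision processes*. Toulouse Mathematics Institute.

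Moitra, A., & O'Donnell, R. (2012). Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, *41*(5), 1266–1284.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5.

Schapire, R. E., Freund, Y., Bartlett, P., & Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, *26*(5), 1651–1686.

White, D. J. (1982). Multi-objective infinite-horizon discounted Markov decision processes. *Journal of Mathematical Analysis and Applications*, *89*(2), 639–647.

Yin, Y. Q., Bai, Z. D., & Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*, *78*(4), 509–521.
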